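# The Worst-Case Price of *p*-Robustness in Fixed-Charge Location with Bounded Demand Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic $p$-robust location model of Snyder and Daskin minimizes expected cost subject to a limit $p$ on the relative regret in every scenario. The model can be infeasible, and their evidence that the limit is inexpensive is computational. We settle both issues in the worst case for the uncapacitated fixed-charge problem when only demands are uncertain and each demand varies by a factor of at most $K$. All such instances are feasible if and only if $1+p\ge\sqrt K$. Among feasible instances with $1+p\le K$, the worst-case factor by which the limit raises expected cost is exactly $\min\{1+p,\,K/(1+p)\}$.

We then ask whether these guarantees can be met in polynomial time when distances are metric. For $K\le3.17$, guaranteeing regret $\sqrt K-1$ over entire demand intervals is NP-hard. For $K\ge2^{14}$, a polynomial-time combinatorial algorithm guarantees it with no loss. The same algorithm attains the worst-case tradeoff between cost and regret throughout $\sqrt K\le1+p\le K/128$.

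## 1. Introduction

A planner who locates facilities before demand is known may be judged on average cost, or on the gap between the plan and the best choice in hindsight. Snyder and Daskin [15] address both concerns by minimizing expected cost among the solutions whose relative regret never exceeds $p$. In their experiments, a large share of the regret can be removed for a few percent of the expected cost. They caution that this need not hold for every instance, and they find that for some values of $p$ it is hard to tell whether any solution qualifies.

This paper determines how much of that behavior can be guaranteed. We study the stochastic $p$-robust uncapacitated fixed-charge location problem ($p$-SUFLP) under two assumptions. Fixed costs and unit transportation costs are the same in all scenarios. Each customer's largest demand is at most $K$ times its smallest. The number of scenarios and their probabilities are arbitrary.

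We obtain three results. First, we find the worst-case tradeoff between expected cost and regret exactly. Feasibility is assured precisely when $1+p\ge\sqrt K$. For $\sqrt K\le 1+p\le K$, one deterministic location problem yields a $p$-robust solution whose expected cost is within a factor $K/(1+p)$ of the unconstrained optimum. Two-scenario examples show that no method can improve either bound.

Second, we prove a computational lower bound for metric instances. For $K\le3.17$, no polynomial-time algorithm guarantees regret $\sqrt K-1$ against all demands in the given intervals, unless P = NP.

Third, we show that this obstacle disappears for large $K$. Given a metric instance and a demand forecast, our polynomial-time algorithm returns a single solution with the following property: for every $\rho\ge128$, if each true demand is within a factor $\rho$ of its forecast, then the solution is within a factor $\rho$ of optimal. Unlimited computing time cannot give a better factor. Thus the loss of $1.463$ that is unavoidable in the deterministic problem vanishes completely once demand is uncertain enough. This is the main technical result. The constant 128 has not been optimized.

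Section 2 reviews related work. Section 3 derives the tradeoff, and Section 4 discusses its complexity. Section 5 presents and analyzes the algorithm, and Section 6 concludes.

## 2. Preliminaries and Literature Review

Limits on relative regret were used by Kouvelis, Kurawarwala, and Gutiérrez [11]. Snyder and Daskin [15] combine them with an expected-cost objective for the $P$-median problem and the uncapacitated fixed-charge location problem (UFLP). They observe that a feasible solution has expected cost at most $1+p$ times the expected scenario optimum. This bound supplies one branch of our tradeoff curve.

For interval data, Averbakh [2] studies how to compute and minimize relative regret. Kasperski and Zieliński [10] show that solving the midpoint scenario approximates the minimax absolute regret within a factor of 2. Ganesh, Maggs, and Panigrahi [6] give regret guarantees for clustering with an unknown customer set. These works measure a solution against the best regret attainable in the given instance, whereas we ask which regret limits can always be met.

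Closer to our question is the accuracy of a solution under perturbed cost coefficients; see, for example, Libura [12]. The standard perturbation argument shows that a solution that is optimal at the lowest demands stays within a factor $K$ of optimal. For the deterministic metric UFLP, the best possible approximation factor is $1.463\ldots$. The lower bound is due to Guha and Khuller [7], and the matching algorithm is due to Hajiaghayi, Mahdian, and Mirrokni [8], building on [14]. Together these give a factor of about $1.463K$ in polynomial time. We know of no earlier guarantee of order $\sqrt K$ for this problem.

Several of our tools are borrowed. The rent-or-buy example and the use of a geometric mean are familiar from online decision making [5]. Inequality (2) below is the standard consequence of optimality under the addition of facilities [1,3]. Our hardness proof adapts the reduction of [7]. Our algorithm begins with radii like those of Mettu and Plaxton [13] and ends with a scan like theirs, and its analysis is a form of dual fitting [9]. The new ingredient is its middle step, together with the charging scheme for that step.

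**Definition 1.** *A solution is* $p$-robust *if, in every scenario, its cost is at most $1+p$ times the optimal cost for that scenario. An instance is* feasible *if it has a $p$-robust solution. The* price of $p$-robustness *of a feasible instance is the least expected cost of a $p$-robust solution divided by the least expected cost of any solution.*

## 3. The Tradeoff Between Cost and Regret

### 3.1. Notation

We use the following notation:

- $I$, $J$, $S$ = sets of customers, candidate sites, and scenarios
- $f_j\ge0$ = fixed cost of site $j$
- $d_{ij}\ge0$ = cost per unit of serving customer $i$ from site $j$
- $h_{is}>0$ = demand of customer $i$ in scenario $s$
- $q_s$ = probability of scenario $s$
- $R=1+p$

A solution is a nonempty set $X\subseteq J$. Let $f(X)=\sum_{j\in X}f_j$, $d(i,X)=\min_{j\in X}d_{ij}$, and $x^+=\max\{x,0\}$. For a demand vector $h$, let
$$C_h(X)=\sum_i h_i\,d(i,X),\qquad z_h(X)=f(X)+C_h(X),\qquad z_h^*=\min_X z_h(X).$$
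We assume that the scenario optima are positive. The expected cost of $X$ equals $z_{\bar h}(X)$, where $\bar h_i=\sum_s q_sh_{is}$.

An instance is *$K$-bounded* if there are numbers $\ell_i>0$ with $h_{is}\in[\ell_i,K\ell_i]$ for all $i$ and $s$. A solution has *interval ratio* at most $R$ if $z_h(X)\le Rz_h^*$ for every $h$ in these intervals, whether or not $h$ is a listed scenario. Such a solution is $p$-robust. We say that $h$ is *within a factor $\rho$* of $g$ if $g_i/\rho\le h_i\le\rho g_i$ for all $i$.

An instance is *metric* if the $d_{ij}$ are distances in a metric space containing the customers and sites, which may share locations. This section does not assume a metric.

### 3.2. Errors in the Forecast

The following lemma bounds the effect of planning for demands $g$ when the true demands are $h$.

**Lemma 1.** *Let $\gamma,\gamma'\ge1$, and suppose that for every solution $Z$,*
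$$z_g(X)\le\gamma f(Z)+\gamma' C_g(Z),\tag{1}$$
$$\sum_i g_i\,\big(d(i,X)-d(i,Z)\big)^+\le f(Z).\tag{2}$$
*If $\rho\ge\max\{\gamma,\gamma'\}$ and $\gamma'g_i/\rho\le h_i\le(\rho+1-\gamma)g_i$ for all $i$, then $z_h(X)\le\rho z_h^*$.*

*Proof.* Fix $Z$, and write $a=d(i,X)$ and $a'=d(i,Z)$. Then
$$h_i(a-\rho a')\le g_i\big[a-\gamma'a'+(\rho-\gamma)(a-a')^+\big].$$
This follows from the upper bound on $h_i$ when $a\ge\rho a'$, and from the lower bound otherwise. Summing over $i$ and applying (2) gives
$$C_h(X)-\rho C_h(Z)\le C_g(X)-\gamma'C_g(Z)+(\rho-\gamma)f(Z).$$
By (1), the right-hand side is at most $\rho f(Z)-f(X)$. □

**Corollary 1.** *If $X$ is optimal for $g$, and $h$ is within a factor $\rho\ge1$ of $g$, then $z_h(X)\le\rho z_h^*$.*

*Proof.* Inequality (1) holds with $\gamma=\gamma'=1$, and (2) follows from $z_g(X)\le z_g(X\cup Z)$. □

### 3.3. The Worst-Case Curve

**Proposition 1.** *Let $K>1$. Every $K$-bounded instance is feasible if and only if $R\ge\sqrt K$. The supremum of the price of $p$-robustness over feasible $K$-bounded instances is*
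$$\begin{cases}R,&1\le R\le\sqrt K,\\ K/R,&\sqrt K\le R\le K,\\ 1,&R\ge K.\end{cases}$$
*The lower bounds hold for metric instances with two scenarios. When $R\ge\sqrt K$, a solution meeting the upper bound is obtained by solving one deterministic UFLP.*

*Proof.* Suppose first that $\sqrt K\le R\le K$. Define
$$g_i=\text{the point of }[K\ell_i/R,\ R\ell_i]\text{ closest to }\bar h_i.\tag{3}$$
Every demand vector in the intervals $[\ell_i,K\ell_i]$ is within a factor $R$ of $g$. Moreover, $\bar h$ is within a factor $K/R$ of $g$. Applying Corollary 1 twice shows that an optimal solution for $g$ has interval ratio at most $R$ and expected cost at most $(K/R)z^*_{\bar h}$. For $R>K$, use the solution obtained for $R=K$.

For any $R$, a $p$-robust solution has expected cost at most $R$ times the expected scenario optimum [15]. This is at most $Rz^*_{\bar h}$.

For the lower bounds, take one customer and two sites. Site 0 has no fixed cost and is at distance 1. Site 1 has fixed cost $F\in(1,K)$ and is at distance 0. The demand is 1 with probability $1-q$ and $K$ with probability $q$, so the scenario optima are 1 and $F$. The solution $\{0\}$ has worst ratio $K/F$. Every other solution costs $F$ in both scenarios and has worst ratio $F$.

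With $F=\sqrt K$, the instance is infeasible for every $R<\sqrt K$. Now let $1<R<K$ and choose $1<F<\min\{R,K/R\}$. The $p$-robust solutions are exactly those containing site 1, so the price is at least $F/(1+q(K-1))$. Let $q\to0$ and $F\to\min\{R,K/R\}$. For the remaining values of $R$, the price is trivially at least 1. □

### 3.4. The Role of the Assumptions

The square root does not carry over to the $P$-median problem. Take $P=1$ and two nodes at distance 1, with demand scenarios $(1,K)$ and $(K,1)$. Either choice of median has worst ratio $K$.

It also fails if distances may vary by a factor $K$. Take one customer with unit demand, $m$ scenarios, and $m$ sites of fixed cost $1/\sqrt m$. Site $s$ is at distance 1 in scenario $s$ and at distance $K$ otherwise. Each scenario optimum is $1+1/\sqrt m$. Opening all sites costs $1+\sqrt m$, while omitting site $s$ costs at least $K$ in scenario $s$. The best attainable ratio therefore tends to $K$ as $m\to\infty$.

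## 4. Complexity

Proposition 1 calls for the exact solution of an NP-hard problem. We now ask what polynomial time allows. All instances in the rest of the paper are metric.

### 4.1. A Lower Bound

**Proposition 2.** *Fix rationals $K\ge1$ and $1\le R<3$ such that*
$$(3-R)K>(R-1)(e^R-1).\tag{4}$$
*Unless P = NP, no polynomial-time algorithm finds a solution of interval ratio at most $R$ for every metric instance with demand intervals $[1,K]$.*

*Proof.* Suppose such an algorithm exists. Let $B=(3-R)K+R-1$. By (4), there is a rational $\theta$ with $R-1<\theta\le Be^{-R}$. Put $\delta=1-(R-1)/\theta>0$.

Consider a set cover instance with $n$ elements and optimum $\tau$. We may assume that $\tau$ is known by trying all values. We build a cover in rounds.

In a round with $n'$ uncovered elements, make those elements the customers, and make each set a site of fixed cost $\theta n'/\tau$. A customer is at distance 1 from the sets containing it and at distance 3 from the other sets. Distinct customers are at distance 2, as are distinct sites.

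Suppose the algorithm opens $x\tau$ sets and leaves a fraction $w$ of the customers uncovered. Give those customers demand $K$ and the others demand 1. Comparison with an optimal cover yields
$$\theta x+(1-w)+3Kw\le R\,\big(\theta+(1-w)+Kw\big),$$
that is, $\theta(x-R)+Bw\le R-1$. Dividing by $\theta$ gives
$$e^Rw\le1+R-x-\delta\le e^{R-x-\delta}.$$
Hence $x<4$ and $w\le e^{-x-\delta}\le e^{-(1+\delta/4)x}$.

Add the opened sets to the cover and repeat. Every round makes progress, and at least one element remains before the last round. The total number of sets is therefore at most $\tau\big(4+(\ln n)/(1+\delta/4)\big)$. This implies P = NP, since for every $\epsilon>0$ it is NP-hard to approximate set cover within $(1-\epsilon)\ln n$ [4]. □

**Corollary 2.** *For rational $1\le K\le3.17$, guaranteeing interval ratio $\sqrt K$ is NP-hard, although a solution with that ratio always exists.*

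*Proof.* The function $\frac{R-1}{R}\cdot\frac{e^R-1}{R}\cdot\frac1{3-R}$ increases on $[1,3)$ and is below 1 at $R=\sqrt{3.17}$. Thus (4) holds at $R=\sqrt K$, and hence for a slightly larger rational $R$. Existence follows from Corollary 1 with $g_i=\sqrt K\ell_i$. □

At $K=1$, condition (4) recovers the threshold $1.463\ldots$ of [7]. The proof chooses the demands after seeing the solution, so it applies to intervals rather than to a short list of scenarios.

### 4.2. Upper Bounds from Known Algorithms

For fixed rationals $\gamma\ge1$ and $\gamma'>1+2e^{-\gamma}$, a solution satisfying (1) can be found in polynomial time. This follows from Theorems 2.1 and 4.1 of [8], applied to the fractional solution that minimizes $\gamma$ times fixed cost plus $\gamma'$ times transportation cost.

**Proposition 3.** *Let $R$ be rational. A solution of interval ratio at most $R$ can be found in polynomial time if $R\ge\max\{1.74,\ 1.32\sqrt K\}$, or if $K\le2^{14}$ and $R\ge\sqrt K+3$.*

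*Proof.* Set $g_i=R\ell_i/\gamma'$ and find a solution satisfying (1). Add single sites as long as doing so lowers $z_g$. This preserves (1), and summing the stopping condition over the sites of $Z$ gives (2). By Lemma 1, the interval ratio is at most $R$ provided that $R\ge\max\{\gamma,\gamma'\}$ and $\gamma'K\le R(R+1-\gamma)$.

The choice $(\gamma,\gamma')=(1,1.74)$ proves the first claim. It also proves the second when $\sqrt K\le9$. For $x=\sqrt K\in[9,128]$, use $(\gamma,\gamma')=(6,1.005)$ and the inequality $(x+3)(x-2)\ge1.005x^2$. □

Demands that vary by 50% in either direction correspond to $K=3$. In that case the ratio $\sqrt3\approx1.732$ is always attainable, while the best polynomial-time interval ratio lies between 1.76 and 2.29 unless P = NP.

## 5. An Algorithm for Large $K$

Lemma 1 loses something unless $\gamma=\gamma'=1$, which amounts to solving the UFLP exactly. This section removes the loss by a different method.

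### 5.1. The Algorithm

The input is a metric instance and a forecast $g>0$. For each site $j$, let
$$\Psi_j(x)=\sum_i g_i\,(x-8d_{ij})^+,$$
and let $r_j$ be the least $x\ge0$ with $\Psi_j(x)=f_j$. The function $\Psi_j$ is convex and nondecreasing on $\mathbb R$, and $\Psi_j(0)=0$.

The algorithm starts with $X=\emptyset$ and only adds sites. For every customer or site $v$, define
$$t_v=\min_{j\in J}\{r_j+d(v,j)\},\qquad u_v=\min\{t_v,\ d(v,X)\},$$
where $d(v,\emptyset)=\infty$. We call $u_v$ the *level* of $v$. It starts at $t_v$ and never increases. Both $t$ and $u$ are 1-Lipschitz, and $u_j\le t_j\le r_j$ for every site $j$.

A site $k$ is *remote* if $u_k>\frac{13}{14}r_k$. It is *pending* if it is remote and
$$\sum_i g_i\min\{(u_i-d_{ik})^+,\ 8d_{ik}\}>126\,\big(f_k-\Psi_k(u_k)\big).\tag{5}$$
A site that loses either property never regains it. For each pending site $j$, let
$$b_j=\min\Big(\{u_j\}\cup\big\{d(j,k):k\text{ pending},\ d(j,k)>\tfrac{13}{14}r_k\big\}\Big),\tag{6}$$
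$$L_j=\sum_i g_i\,(u_j-b_j-2d_{ij})^+.$$
The levels, and all quantities derived from them, are updated after each opening.

**Algorithm 1.**

1. While some site $k$ satisfies $\sum_i g_i(u_i-d_{ik})^+>9f_k$, open it.
2. While a pending site exists, choose a pending $j$ that maximizes $L_j/r_j^8$.
   - 2.1 If $L_j=0$, let $k=j$.
   - 2.2 Otherwise $b_j<u_j$; let $k$ be a site attaining the minimum in (6).
   - 2.3 Open $k$.
3. Scan all sites in nondecreasing order of $r_k$, and open $k$ if $d(k,X)>r_k$.

Some explanation may help. Step 3 makes rent-or-buy decisions, and the customers very close to a site pay for it. If their demand turns out to be low, a competing solution gains by serving them from another site within distance $r_k$. Steps 1 and 2 open the sites that could be exploited in this way. The order in step 2 prevents an opening from creating the same weakness at a site that is still pending.

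No site is opened twice, and each $r_j$ solves a piecewise linear equation, so the algorithm runs in polynomial time.

Let $D_v$ be the distance from $v$ to the final solution. Step 3 ensures that $D_k\le r_k$ for every site $k$. Hence $D_v\le t_v$, so $D_v$ is also the final level of $v$.

Just before step 3 opens $k$, we have $u_k=r_k$. Indeed, if $r_j+d(j,k)<r_k$ for some $j$, then $j$ was scanned earlier, and so $d(k,X)<r_k$.

### 5.2. Paying for the Open Sites

For the analysis, we charge each opening to the customers. Charges are per unit of forecast demand and use the values in force just before the opening.

When step 1 opens $k$, customer $i$ is charged $(u_i-d_{ik})^+/9$. When step 2 opens $k$ after choosing $j$, customer $i$ is charged the sum of
$$\tfrac1{42}\min\{(u_i-d_{ik})^+,\ 8d_{ik}\},\tag{7}$$
$$(r_k/r_j)^8\,(u_j-b_j-2d_{ij})^+,\tag{8}$$
$$\big(b_k-2(r_k-u_k)-6d_{ik}\big)^+.\tag{9}$$
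When step 3 opens $k$, we set $b_k=u_k=r_k$ and charge only (9).

A positive charge of the form (9) is *heavy*, and all other charges are *light*. Let $\pi_i$ be the total charge to $i$, and let $\beta_i=\pi_i+D_i/128$.

**Lemma 2.** *The final solution satisfies $f(X)\le\sum_i g_i\pi_i$.*

*Proof.* Openings in step 1 are covered by the opening rule. Openings in step 3 are covered because $\sum_i g_i(r_k-6d_{ik})^+\ge\Psi_k(r_k)=f_k$.

For step 2, put $x=u_k-2(r_k-u_k)$, so that $u_k=(x+2r_k)/3$. Convexity gives
$$f_k\le\Psi_k(x)+3\big(f_k-\Psi_k(u_k)\big).$$
Since $k$ is pending, the charges (7) cover the second term. For the first term, write
$$x-8d_{ik}=\big(b_k-2(r_k-u_k)-6d_{ik}\big)+(u_k-b_k-2d_{ik}).$$
Thus $\Psi_k(x)$ is at most the total of the charges (9) plus $L_k$. By the choice of $j$, we have $L_k\le(r_k/r_j)^8L_j$, which is the total of the charges (8). □

**Lemma 3.** *Whenever $k$ is remote, $\max\{u_i,d_{ik}\}\ge\frac5{16}t_i$ for every customer $i$.*

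*Proof.* Otherwise $u_k\le u_i+d_{ik}<\frac{10}{16}t_i$ and $r_k\ge t_i-d_{ik}>\frac{11}{16}t_i$. Then $u_k<\frac{10}{11}r_k<\frac{13}{14}r_k$, a contradiction. □

**Lemma 4.** *A positive light charge to $i$ occurs only when its level falls. At any time, the light charges to $i$ total at most $2(t_i-u_i)$. If $i$ never receives a heavy charge, then $\beta_i\le\frac5{16}t_i$.*

*Proof.* The charge in step 1 and the charge (7) are each at most $1/9$ of the fall in $u_i$.

Suppose (8) is positive. Then $b_j=d(j,k)>\frac{13}{14}r_k$. The interval $[b_j+d_{ij},\,u_j-d_{ij}]$ has length $u_j-b_j-2d_{ij}$. It lies inside $[d_{ik},u_i]$, the range through which the level of $i$ falls. Since $b_j\le r_j$, every $x$ in this interval satisfies
$$\frac x{t_i}\ge\frac{b_j+d_{ij}}{r_j+d_{ij}}\ge\frac{b_j}{r_j}>\frac{13}{14}\cdot\frac{r_k}{r_j}.$$

If $t_i=0$, the lemma is now immediate. Otherwise, since $(14/13)^8<1.81$, the light charges so far total at most
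$$\int_{u_i}^{t_i}\Big(\frac19+1.81\,(x/t_i)^8\Big)\,dx.$$
The integrand is less than 2, which proves the second claim. The integral over $[0,D_i]$ is at least $D_i/128$. In the absence of a heavy charge, $\beta_i$ is therefore at most the integral over $[0,t_i]$, which is $\frac{2.81}{9}t_i<\frac5{16}t_i$. □

**Lemma 5.** *Suppose $i$ receives a heavy charge when $k$ is opened. Then $i$ is never charged again, and, with the values in force just before this opening,*
$$\beta_i\le b_k-d_{ik}\le u_i,\qquad D_i<t_i/5.$$

*Proof.* We have $6d_{ik}<b_k\le u_k\le r_k$. The site $k$ is remote, whether it is opened in step 2 or in step 3. Also $t_i\ge u_k-d_{ik}>5d_{ik}$, so after the opening the level of $i$ is below $t_i/5$.

A later positive charge would come from opening a remote site $k'$ with $d_{ik'}<t_i/5$. For a light charge, this holds because the level of $i$ must fall. For a heavy charge, it follows from the calculation just made. Lemma 3 rules out such a site. In particular, $i$ receives only one heavy charge.

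The charge (8) to $i$ at this opening is zero. Otherwise $2d_{ij}<u_j-d(j,k)\le u_k\le r_k$, which would give
$$d_{ik}\ge d(j,k)-d_{ij}>\tfrac{13}{14}r_k-\tfrac12r_k>\tfrac16r_k.$$

By Lemma 4, the earlier charges total at most $2(t_i-u_i)\le2(r_k-u_k)+4d_{ik}$. Adding (7), (9), and $D_i/128\le d_{ik}/128$ gives
$$\beta_i\le b_k-\big(2-\tfrac8{42}-\tfrac1{128}\big)d_{ik}\le b_k-d_{ik}\le u_k-d_{ik}\le u_i.\qquad\square$$

Lemmas 4 and 5 together imply that every customer satisfies
$$\pi_i\le2(t_i-D_i),\qquad\beta_i\le t_i.\tag{10}$$
For a customer with a heavy charge, the first inequality follows from $\pi_i\le t_i$ and $D_i<t_i/5$.

### 5.3. The Regret Guarantee

Suppose a competing solution serves $i$ from $k$. The following quantity bounds our excess cost on $i$, per unit of forecast, over 128 times the competitor's transportation cost:
$$E_{ik}=\max\big\{\pi_i+128(D_i-128d_{ik}),\ \ \beta_i-d_{ik},\ \ 0\big\}.$$
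The first term corresponds to demand $128g_i$ and the second to demand $g_i/128$.

**Lemma 6.** *Every site $k$ satisfies $\sum_i g_iE_{ik}\le128f_k$.*

*Proof.* Let $T_i=2(r_k-8d_{ik})^++126(D_k-8d_{ik})^+$, so that
$$\sum_i g_iT_i=2f_k+126\,\Psi_k(D_k).\tag{11}$$
By (10),
$$\pi_i+128D_i\le2t_i+126D_i\le2r_k+126D_k+128d_{ik}.$$
Hence the first term of $E_{ik}$ is at most $T_i$. It remains to bound $\beta_i-d_{ik}$.

*Case 1: $k$ is not remote at termination.* Convexity gives $\Psi_k(D_k)\le\frac{13}{14}f_k$, so (11) is at most $119f_k$. Let $u^0$ denote the levels at the end of step 1. There are three kinds of customer.

- If $i$ is not charged after step 1, then $\beta_i\le(t_i-u_i^0)/9+u_i^0/128\le t_i/9$. Hence $\beta_i-d_{ik}\le(r_k-8d_{ik})/9\le T_i$.
- If $i$ receives a heavy charge, then $\beta_i\le u_i^0$ by Lemma 5.
- Otherwise $i$ receives a positive light charge when step 2 opens some remote site $k'$. At that time $d_{ik'}<u_i$, so Lemmas 3 and 4 give $\beta_i\le\frac5{16}t_i\le u_i\le u_i^0$.

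In all three cases, $E_{ik}\le T_i+(u_i^0-d_{ik})^+$. The stopping rule of step 1 now gives $\sum_i g_iE_{ik}\le119f_k+9f_k$.

*Case 2: $k$ is remote throughout.* Consider the first moment, from the end of step 1 onward, at which $k$ is not pending. This is no later than the end of step 2. Let $u'$ denote the levels at that moment. We claim that
$$\beta_i\le\max\{u_i',\ d_{ik}\}\quad\text{for all }i.\tag{12}$$

If $i$ has no heavy charge, (12) follows from Lemmas 3 and 4. If its heavy charge comes after that moment, Lemma 5 gives $\beta_i\le u_i'$.

Otherwise the heavy charge comes from opening a site $k'$ while $k$ is pending. Since $k$ remains remote afterward, $d(k',k)>\frac{13}{14}r_k$. By (6), $b_{k'}\le d(k',k)$. Lemma 5 then gives $\beta_i\le d(k',k)-d_{ik'}\le d_{ik}$, which proves (12).

By (10), we also have $\beta_i-d_{ik}\le t_i-d_{ik}\le r_k\le T_i+8d_{ik}$. Combining this with (12),
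$$E_{ik}\le T_i+\min\{(u_i'-d_{ik})^+,\ 8d_{ik}\}.$$
Inequality (5) fails at the levels $u'$, and $D_k\le u_k'$. Therefore
$$\sum_i g_iE_{ik}\le2f_k+126\,\Psi_k(D_k)+126\big(f_k-\Psi_k(u_k')\big)\le128f_k.\qquad\square$$

**Proposition 4.** *Let $X$ be the output of Algorithm 1 on a metric instance with forecast $g$. For every $\rho\ge128$ and every $h$ within a factor $\rho$ of $g$,*
$$z_h(X)\le\rho\,z_h^*.$$
*For no such $\rho$ can any rule for choosing $X$ guarantee a smaller factor.*

*Proof.* Let $Z$ be optimal for $h$, and let $k\in Z$ serve customer $i$. Considering the two extreme values of $h_i$ gives
$$g_i\pi_i+h_i(D_i-\rho d_{ik})\le g_i\big[E_{ik}+(\rho-128)(D_i-128d_{ik})^+\big].\tag{13}$$
Since $D_i\le D_k+d_{ik}$ and $D_k\le r_k$,
$$\sum_i g_i(D_i-128d_{ik})^+\le\Psi_k(D_k)\le f_k.$$
The right-hand side of (13) is nonnegative for every $i$ and $k$. By Lemma 6, its sum over the customers served by $k$ is therefore at most $\rho f_k$. Summing over $k\in Z$ and applying Lemma 2 yields
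$$f(X)+C_h(X)-\rho C_h(Z)\le\rho f(Z).$$

For the last claim, use the example from Proposition 1 with $K=\rho^2$, $F=\rho$, and forecast $\rho$. □

**Corollary 3.** *Let $K\ge2^{14}$ and $\sqrt K\le1+p\le K/128$, with $K$ and $p$ rational. For every metric $K$-bounded instance, one can find in polynomial time a $p$-robust solution whose expected cost is at most $K/(1+p)$ times the unconstrained optimum. The scenario optima need not be computed.*

*Proof.* Run Algorithm 1 with the forecast (3). Apply Proposition 4 to each scenario with $\rho=R$, and to $\bar h$ with $\rho=K/R$. Both factors are at least 128. □

## 6. Conclusions

When only demands are uncertain and each varies by a factor of at most $K$, the $p$-SUFLP is always feasible for $p\ge\sqrt K-1$, and this threshold cannot be lowered. The minimax-regret search of [15] can therefore be started from this upper limit after a single deterministic solve. Robustness need not be cheap, however. Its worst-case price rises to $\sqrt K$ at the feasibility threshold and then falls as $K/(1+p)$ until it reaches 1.

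For metric instances, the best interval ratio achievable in polynomial time is at most $\sqrt K+3$ for every $K$. It equals $\sqrt K$ for $K\ge2^{14}$, and it is strictly larger than $\sqrt K$ for $K\le3.17$ unless P = NP. We have not located the transition between these two ranges, and the constant $2^{14}$ is far above the demand variation used in the experiments of [15]. Narrowing this gap is the main question left open.
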